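# A Coordinate Linesearch Method for Smooth Mixed-Integer Problems: Extended Fritz John Stationarity without Constraint Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study black-box mixed-integer problems with finite bounds, whose objective and inequality constraints are continuously differentiable in the continuous variables. Liuzzi, Lucidi and Rinaldi obtained extended stationary points along a subsequence of iterates under two hypotheses: a Mangasarian–Fromovitz condition on the whole box, and a stability condition on the feasibility of discrete neighbors. We give a coordinate linesearch method, allowed to return to earlier penalty parameters, whose analysis needs neither. From a feasible start, all limit points of a specified subsequence are extended stationary in an enhanced Fritz John sense. The same holds for all limit points of the entire sequence if the constraints are analytic, or semialgebraic with Lipschitz gradients. Under the first of the two hypotheses alone, it holds for the entire sequence, from any start and with KKT multipliers. We also prove polynomial evaluation bounds. Finally, on general $C^2$ problems, no deterministic method can make all its limit points stationary while reducing the constraint violation at a power rate with exponent independent of the dimension.

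**Keywords** Mixed integer nonlinear programming · Derivative-free optimization · Sequential penalty methods · Kurdyka–Łojasiewicz inequality

**Mathematics Subject Classification** 90C11 · 90C30 · 90C56

## 1 Introduction

In simulation-based design, the objective and the constraints are often known only through their values, and some variables must be integers. A local method should then produce a point that is first-order stationary in the continuous variables and that no feasible discrete neighbor improves. The second property does not pass to the limit. A neighbor of a limit point may be feasible and much better, although the corresponding neighbor of every iterate was infeasible and was rejected.

In [1], Liuzzi, Lucidi and Rinaldi combine coordinate linesearches with the sequential penalty approach of [2]. Along a suitable subsequence, the limit points of their Algorithm DFL are stationary [1, Theorem 3.1]. Those of Algorithm EDFL are *extended* stationary, meaning that feasible neighbors with the same objective value are stationary too [1, Proposition 4.2]. Both results assume a Mangasarian–Fromovitz condition at every point of the box. They also rule out the above difficulty by assumption: either the constraints do not involve the integer variables, or the feasibility of a neighbor is eventually constant along every sequence that tends to a feasible point. A constraint as simple as $a+zb\le 0$, with $z$ binary, violates this.

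In [3], an exact penalty and primitive directions are used to treat Lipschitz data. That analysis needs no assumption on the feasibility of neighbors. It does require an extended Mangasarian–Fromovitz condition, a penalty parameter below a problem-dependent threshold, and directions that are dense in the sphere, and it does not give extended stationarity. Continuous searches from promising neighbors go back to the extended poll of [4]; see also [5]. In [6, 7], they are combined with mesh adaptive direct search, whose analysis relies on dense directions and hypertangent cones. In [8, 9], augmented Lagrangian methods are developed for mixed-integer problems. We know of no earlier result giving extended stationarity with finitely many directions and no regularity condition on the constraints.

In this paper, we propose a method that always works on the weakest penalty function for which a significantly better point has been found. For data that are $C^1$ in the continuous variables, we prove the following.

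1. Along a specified subsequence, either all limit points are extended stationary in an enhanced Fritz John sense, or all are infeasible and stationary for the violation. The first case occurs whenever some evaluated point is feasible. Neither assumption of [1] is used (Theorem 3.1).
2. In the first case, a Kurdyka–Łojasiewicz condition on the violation extends the conclusion to every limit point of the entire sequence (Theorem 4.1). In particular, the conclusion of [1] holds for the entire sequence under the first assumption of [1] alone (Corollary 4.1). This is false for DFL and EDFL (Proposition 4.2).
3. From a feasible start, or under the first assumption of [1], only $O(\varepsilon^{-3})$ evaluations are ever spent in iterations with penalty parameter at least $\varepsilon$ (Theorem 5.1).
4. The extra condition in item 2 cannot be deleted, for our method or for any deterministic method whose violation decays at a power rate with exponent independent of the dimension (Theorem 5.2).

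Several ingredients are borrowed. Filter and progressive barrier methods [10, 11] select infeasible incumbents among the evaluated points, and nonmonotone penalty parameters appear in [12]. Our selection rule imitates the finite-injury priority method of computability theory [13]. A Łojasiewicz inequality is used in [14] to make penalty terms tend to zero; here we need them to be summable. The lower bound uses a resisting oracle in the sense of [15].

Section 2 fixes the notation and the notions of stationarity. Section 3 describes the method and proves item 1. Section 4 treats the entire sequence, Sect. 5 contains the upper and lower bounds, and Sect. 6 concludes.

## 2 Definitions and Notations

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x\in\Omega:=\{x\in\mathbb R^n:\ l\le x\le u,\ x_i\in\mathbb Z\ \text{for } i\in I_z\},\tag{1}$$
where $g=(g_1,\dots,g_m)$, the bounds are finite and $\Omega\neq\emptyset$. The set $I_c$ of continuous indices has $n_c\ge1$ elements. After rescaling, $u_i-l_i\ge1$ for $i\in I_c$. Fixing the integer variables gives a *slice* of $\Omega$. A convergent sequence in $\Omega$ eventually stays in one slice.

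Throughout, $f$ and $g$ are continuously differentiable on each slice. One *evaluation* returns $f(x)$ and $g(x)$ at a point of $\Omega$. We put
$$v(x):=\|g^+(x)\|,\qquad \mathcal F:=\{x\in\Omega:v(x)=0\},\qquad f_{\min}:=\min_\Omega f,$$
where the norm is Euclidean and $^+$ denotes the positive part.

Gradients are taken in the continuous variables and have zero integer components. The matrix $\nabla g$ has columns $\nabla g_i$. Let $G$ bound $\|\nabla f\|$ and $\|\nabla g\|$ on $\Omega$. Let $\omega_f,\omega_g$ be the moduli of continuity of $\nabla f,\nabla g$, maximized over the slices.

Let $D_c(x)$ be the set of directions $\pm e_i$, $i\in I_c$, along which a small step from $x$ remains in $\Omega$. Define
$$\chi(x,q):=\max\Big\{0,\ \max_{d\in D_c(x)}(-q^Td)\Big\}.$$
Then $\chi(x,q)=0$ iff $q^T(y-x)\ge0$ for all $y$ in the slice of $x$. The function $\chi$ is positively homogeneous and 1-Lipschitz in $q$. It is also jointly lower semicontinuous, because $D_c(\bar x)\subseteq D_c(x)$ for $x$ near $\bar x$.

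**Definition 2.1** (*Enhanced Fritz John point*) A point $x\in\mathcal F$ is an FJ point iff there is a nonzero $(\lambda_0,\lambda)\ge0$ such that

(i) $\chi\big(x,\lambda_0\nabla f(x)+\nabla g(x)\lambda\big)=0$;

(ii) some sequence $w_k\to x$ in $\Omega$ satisfies $g_i(w_k)>0$ for all $k$ and all $i\ge1$ with $\lambda_i>0$.

Condition (ii) implies $\lambda^Tg(x)=0$. Every local minimizer within a slice is an FJ point [16]. A feasible point is *quasinormal* if no such multiplier has $\lambda_0=0$. Hence a quasinormal FJ point is a KKT point.

Fix a finite set $D$ of integer vectors supported on $I_z$, with $0\in D$, and let $\mathcal B(x):=(x+D)\cap\Omega$.

**Definition 2.2** (*$D$-stationary point*) A point $x^\star\in\mathcal F$ is $D$-stationary iff

(i) $f(x^\star)\le f(\bar x)$ for all $\bar x\in\mathcal B(x^\star)\cap\mathcal F$;

(ii) every $\bar x\in\mathcal B(x^\star)\cap\mathcal F$ with $f(\bar x)=f(x^\star)$, including $x^\star$, is an FJ point.

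In [1], a *stationary* point is a KKT point that no feasible unit step in an integer variable improves. It is *extended stationary* if its feasible unit neighbors of equal value are stationary as well. Let $D_2$ be the set of integer vectors supported on $I_z$ with $\|d\|_1\le2$. It has $O(|I_z|^2)$ elements.

**Proposition 2.1** *If $D\supseteq D_2$ and all feasible points are quasinormal, then every $D$-stationary point is extended stationary in the sense of [1].*

*Proof* Let $x^\star$ be $D$-stationary, and let $\bar x$ be $x^\star$ or a feasible unit neighbor of equal value. Then $\bar x$ is an FJ point, hence a KKT point. Any feasible unit neighbor $y$ of $\bar x$ lies in $\mathcal B(x^\star)$, so $f(y)\ge f(x^\star)=f(\bar x)$. □

We say that MFCQ holds at $x\in\Omega$ if some $y$ in the slice of $x$ satisfies $\nabla g_i(x)^T(y-x)<0$ for all $i$ with $g_i(x)\ge0$. In that case
$$\chi(x,\nabla g(x)\lambda)>0\quad\text{for every nonzero }\lambda\ge0\text{ supported on }\{i:g_i(x)\ge0\}.\tag{2}$$
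So MFCQ at a feasible point implies quasinormality. Assumption 2.1 of [1] implies that MFCQ holds on $\Omega$, that is, at each of its points. Assumption 2.2 of [1] is the condition on neighbors recalled in the Introduction, and we never use it.

Finally, to each *level* $j=0,1,\dots$ we associate
$$\varepsilon_j:=2^{-j},\qquad P_j(x):=f(x)+\frac{v(x)^2}{\varepsilon_j},\qquad \lambda^j(x):=\frac{2g^+(x)}{\varepsilon_j}.$$
Thus $\nabla P_j=\nabla f+\nabla g\,\lambda^j$ and
$$P_{j+1}(x)=P_j(x)+v(x)^2/\varepsilon_j.\tag{3}$$

## 3 A Linesearch Algorithm That Revisits Penalty Levels

### 3.1 Algorithm RDFL

The method stores the set $S$ of evaluated points, and each new point enters $S$ immediately. For $y\in S$, let
$$\mu_j:=\min_{x\in S}P_j(x),\qquad \tau_j(y):=\varepsilon_j+P_j(y)-\mu_j\ \ge\ \varepsilon_j .$$
These quantities always refer to the current $S$. Computing them costs no evaluation.

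For $d\in D_c(y)$, let $\bar t_d$ be the largest step from $y$ along $d$ that remains in $\Omega$. At level $j$, put $t_d:=\min\{\varepsilon_j^2,\bar t_d\}$ and
$$\sigma_j(y):=\max_{d\in D_c(y)}\frac{P_j(y)-P_j(y+t_dd)}{t_d}.$$

> **Procedure 3.1** Continuous search$(y,j)$
>
> 0. Set $\tau:=\tau_j(y)$. This tolerance stays fixed during the call.
> 1. Compute $\sigma:=\sigma_j(y)$ and a maximizing direction $d$. If $\sigma\le\tau$, **return** $y$.
> 2. Set $t:=t_d$. While $t<\bar t_d$ and $t':=\min\{2t,\bar t_d\}$ satisfies $P_j(y+t'd)\le P_j(y)-\sigma t'/2$, set $t:=t'$.
> 3. Set $y:=y+td$ and go to Step 1.

> **Algorithm 3.2** Revisiting Derivative-Free Linesearch (RDFL)
>
> **Data.** $x_{\rm in}\in\Omega$, the set $D$, and $\nu>0$. Evaluate $x_{\rm in}$ and set $V_j:=+\infty$ for all $j$.
>
> **For** $k=0,1,\dots$
>
> 1. Let $j_k$ be the smallest level $j$ such that $\mu_j<V_j-\varepsilon_j$.
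> 2. Choose $y\in S$ with $P_{j_k}(y)=\mu_{j_k}$. Let $x_k$ be the output of Continuous search$(y,j_k)$, and set $V_{j_k}:=P_{j_k}(x_k)$.
> 3. For each $y\in\mathcal B(x_k)\setminus\{x_k\}$, evaluate $y$ and choose $i\in\{0,\dots,j_k\}$ minimizing $\tau_i(y)$. If $\tau_i(y)\le\nu$, run Continuous search$(y,i)$.
>
> **End For**

Step 1 is well defined because only finitely many $V_j$ are finite. Step 3 affects later iterations only by enlarging $S$. A slightly infeasible neighbor may look poor at level $j_k$ but good at a lower level, and Step 1 then returns to that level.

We call $j_k$ the level of iteration $k$ and write $p_k:=P_{j_k}(x_k)$. The tolerance in Step 2 equals $\varepsilon_{j_k}$. Therefore
$$\sigma_{j_k}(x_k)\le\varepsilon_{j_k},\qquad p_k\le P_{j_k}(y)\ \text{ for every $y$ evaluated before iteration }k.\tag{4}$$

### 3.2 Preliminary Convergence Results

**Lemma 3.1** *Every call Continuous search$(y,j)$ terminates. Let $\tau$ be its tolerance, and let $\Delta\ge0$ be the decrease of $P_j$ from its input $y$ to its output. Then*

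*(i) the call uses at most $4n_c^2+12\,n_c\Delta/(\tau\varepsilon_j^2)$ evaluations;*

*(ii) there is $w\in\Omega$ with $\|w-y\|\le2\sqrt\Delta$ and $\sigma_j(w)\le\max\{\tau,\sqrt\Delta\}$.*

*Proof* Put $\alpha:=\varepsilon_j^2\le1$. A move of length $t$ reduces $P_j$ by at least $\sigma t/2\ge\tau t/2$. Since $P_j\ge f_{\min}$, the total length $\ell$ of the moves is finite.

Call a move *long* if $t\ge\alpha$. There are at most $\ell/\alpha$ long moves. Any other move places its coordinate on a bound, so the next move in that coordinate is long. Hence there are at most $n_c+2\ell/\alpha$ moves. The call therefore terminates, and $\ell\le2\Delta/\tau$.

Step 1 costs at most $2n_c$ evaluations. Step 2 costs nothing unless the move is long. A long move with $s$ accepted expansions has $t\ge\max\{1,2^{s-1}\}\alpha$, so Step 2 costs at most $s+1\le2t/\alpha$ evaluations. The total is at most
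$$2n_c(1+n_c+2\ell/\alpha)+2\ell/\alpha\le4n_c^2+6n_c\ell/\alpha,$$
which proves (i).

For (ii), let $w$ be the first point of the call with $\sigma_j(w)\le\max\{\tau,\sqrt\Delta\}$. It exists because the output qualifies. If $\Delta=0$, then $w=y$. Otherwise, each earlier move of length $t$ reduces $P_j$ by at least $\sqrt\Delta\,t/2$, so these moves have total length at most $2\sqrt\Delta$. □

Let $T\subseteq\Omega$ be the closure of the set of all points ever evaluated. It is compact. Put
$$\bar\mu_j:=\min_TP_j,\qquad\text{and}\qquad f^\star:=\min_{T\cap\mathcal F}f\quad\text{if }T\cap\mathcal F\ne\emptyset .$$

**Lemma 3.2** *Every level is selected at least once and only finitely often, so that $j_k\to\infty$. If $k(j)$ is the last iteration of level $j$, then*
$$\bar\mu_j\le p_{k(j)}\le\bar\mu_j+\varepsilon_j.\tag{5}$$

*Proof* By Step 1 and (4), each repeated selection of level $j$ reduces $V_j$ by more than $\varepsilon_j$. Since $V_j\ge f_{\min}$, this happens finitely often, and so $j_k\to\infty$. A level that has not yet been selected passes the test of Step 1. Thus all levels below $j_k$ have been selected before iteration $k$.

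For all large $k$ we have $j_k>j$ and $V_j=p_{k(j)}$. Level $j$ then fails the test, that is, $p_{k(j)}\le\mu_j+\varepsilon_j$. As $k\to\infty$, $\mu_j$ decreases to $\bar\mu_j$. This proves the upper bound, and the lower bound holds because $x_{k(j)}\in T$. □

The next lemma is the classical convergence argument for penalty methods [17, Sect. 4.2], applied to the set $T$.

**Lemma 3.3** *If $T\cap\mathcal F\neq\emptyset$, then $\bar\mu_j\to f^\star$.*

*Proof* The numbers $\bar\mu_j$ are nondecreasing and at most $f^\star$. A minimizer $y_j$ of $P_j$ on $T$ satisfies $v(y_j)^2\le\varepsilon_j(f^\star-f_{\min})$ and $f(y_j)\le\bar\mu_j$. Hence any limit point $\bar y$ of $\{y_j\}$ lies in $T\cap\mathcal F$, and $f^\star\le f(\bar y)\le\lim_j\bar\mu_j$. □

### 3.3 Main Convergence Results

We verify the two parts of Definition 2.2 in turn. Suppose that $x_k\to x^\star$ along a subsequence and that $x^\star+d\in\mathcal B(x^\star)$. Eventually $x_k$ lies in the slice of $x^\star$, so $x_k+d\in\mathcal B(x_k)$ and this point is evaluated. Consequently,
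$$\mathcal B(x^\star)\subseteq T\quad\text{for every limit point $x^\star$ of }\{x_k\}.\tag{6}$$

**Proposition 3.1** *Let $T\cap\mathcal F\ne\emptyset$, and let $x_k\to x^\star$ and $p_k\to f^\star$ along an infinite index set $K'$. Then $x^\star\in\mathcal F$, and $f(x^\star)=f^\star\le f(\bar x)$ for all $\bar x\in\mathcal B(x^\star)\cap\mathcal F$.*

*Proof* Along $K'$ we have $v(x_k)^2\le\varepsilon_{j_k}(p_k-f_{\min})\to0$ and $f(x_k)\le p_k$. So $x^\star\in\mathcal F$ and $f(x^\star)\le f^\star$. By (6), $f\ge f^\star$ on $\mathcal B(x^\star)\cap\mathcal F$, and this set contains $x^\star$. □

**Proposition 3.2** *Under the hypotheses of Proposition 3.1, every $\bar x\in\mathcal B(x^\star)\cap\mathcal F$ with $f(\bar x)=f^\star$ is an FJ point.*

*Proof* For $\bar x=x^\star$, use (4) and Proposition A.1(ii) in the Appendix.

Let $\bar x=x^\star+d$ with $d\ne0$. For large $k\in K'$, Step 3 examines $z_k:=x_k+d$, and $z_k\to\bar x$. Let $i_k$ be the level chosen for $z_k$, and let $\theta_k$ be the value of $\tau_{i_k}(z_k)$ at that moment.

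Fix a level $i$. For large $k\in K'$ we have $i\le j_k$, and so
$$\theta_k\le\varepsilon_i+P_i(z_k)-\bar\mu_i .$$
The right-hand side tends to $\varepsilon_i+f^\star-\bar\mu_i$, since $P_i$ is continuous and $P_i(\bar x)=f^\star$. Letting $i\to\infty$ and using Lemma 3.3 gives $\theta_k\to0$. Therefore the search from $z_k$ is run for all large $k\in K'$. Also $i_k\to\infty$, because $\varepsilon_{i_k}\le\theta_k$.

When this search starts, $\mu_{i_k}\le P_{i_k}(x_k)\le p_k$, and so $P_{i_k}(z_k)\le\theta_k+p_k$. Its output belongs to $T$. Hence its decrease $\Delta_k$ satisfies
$$0\le\Delta_k\le\theta_k+p_k-\bar\mu_{i_k}\to0 .$$
Lemma 3.1(ii) now gives points $w_k\to\bar x$ with $\sigma_{i_k}(w_k)^+\to0$. Proposition A.1(ii) completes the proof. □

**Theorem 3.1** *Let $f$ and $g$ be continuously differentiable on each slice. Let $\{x_k\}$ be generated by Algorithm RDFL, and let $K:=\{k(j):j\ge0\}$. Then $\{x_k\}_K$ has limit points, and the following hold.*

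*(i) If $T\cap\mathcal F\neq\emptyset$, every limit point of $\{x_k\}_K$ is $D$-stationary and has value $f^\star$.*

*(ii) If $T\cap\mathcal F=\emptyset$, every limit point $x^\star$ of $\{x_k\}_K$ is infeasible and satisfies*
$$\chi(x^\star,\nabla v(x^\star))=0,\qquad v(x^\star)\le v(y)\quad\forall\,y\in\mathcal B(x^\star).$$

*Case (i) occurs if some evaluated point is feasible, and also if MFCQ holds on $\Omega$.*

*Proof* The set $K$ is infinite and $\Omega$ is compact, so limit points exist. In case (i), (5) and Lemma 3.3 give $p_k\to f^\star$ along $K$. Propositions 3.1 and 3.2 then apply.

In case (ii), $x^\star\in T$ is infeasible. By (4) and Proposition A.1(ii), $\chi(x^\star,\nabla v(x^\star))=0$. For $y\in T$, (5) yields
$$v(x_{k(j)})^2\le v(y)^2+\varepsilon_j\big(f(y)-f_{\min}+\varepsilon_j\big).$$
Thus $x^\star$ minimizes $v$ on $T$, and hence on $\mathcal B(x^\star)$ by (6).

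Finally, $\nabla v=\nabla g\,g^+/v$ at infeasible points. So (2) excludes case (ii) when MFCQ holds on $\Omega$. □

## 4 Stationarity of All Limit Points

Like the index set in [1, Theorem 3.1], the set $K$ is defined in terms of the whole run. We now remove it under a mild condition on the constraints.

**Condition (KL)** There are $\bar v>0$ and a nonincreasing integrable function $\kappa:(0,\bar v]\to(0,\infty)$ such that
$$\kappa(v(x))\,\chi(x,\nabla v(x))\ge1\quad\text{for all }x\in\Omega\text{ with }0<v(x)\le\bar v .$$
Moreover, either $\kappa$ is bounded or $\nabla g$ is Lipschitz on each slice.

**Proposition 4.1** *Condition (KL) holds in each of the following cases.*

*(i) MFCQ holds on $\mathcal F$. Here $\kappa$ can be taken constant. If MFCQ holds on $\Omega$, one can also take $\bar v\ge\max_\Omega v$.*

*(ii) On each slice, $g$ is semialgebraic with Lipschitz gradient, or is the restriction of a real analytic map defined near the slice.*

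*Proof* (i) If a claim fails, there are infeasible points $y_k\to\bar y$ with $\chi(y_k,\nabla v(y_k))\to0$, where MFCQ holds at $\bar y$. Along a subsequence, $g^+(y_k)/v(y_k)$ tends to a unit vector $\lambda\ge0$ supported on $\{i:g_i(\bar y)\ge0\}$. Lower semicontinuity gives $\chi(\bar y,\nabla g(\bar y)\lambda)=0$, contradicting (2).

(ii) If $\mathcal F=\emptyset$, take $\bar v<\min_\Omega v$. Otherwise, consider a slice $\Sigma$. The sum of $v$ and the indicator function of $\Sigma$ is lower semicontinuous and definable in an o-minimal structure. Such functions have the Kurdyka–Łojasiewicz property [18, 19], which here reads as follows. Each zero of $v$ in $\Sigma$ has a neighborhood $U$, a number $\eta>0$, and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with $\varphi'$ continuous and positive on $(0,\eta)$, such that
$$\varphi'(v(x))\operatorname{dist}\big(0,\nabla v(x)+N_\Sigma(x)\big)\ge1\quad\text{for }x\in U\cap\Sigma,\ 0<v(x)<\eta .$$
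Here $N_\Sigma$ is the normal cone, and the distance is at most $\sqrt{n_c}\,\chi(x,\nabla v(x))$.

Cover $\mathcal F$ by finitely many sets $U\cap\Sigma$. Choose $\bar v$ below all the corresponding $\eta$, and so small that these sets cover $\{v\le\bar v\}$. Take for $\kappa$ the sum of the functions $\sqrt{n_c}\,\varphi'$. □

Case (ii) needs no constraint qualification. It includes all polynomial constraints, among them equalities written as two inequalities.

Under (KL), define
$$W_j:=\{x\in\Omega:\ 0<v(x)\le\bar v,\ \sigma_j(x)\le\varepsilon_j\},\qquad b_j:=\sup_{x\in W_j}\frac{v(x)^2}{\varepsilon_j},$$
with $b_j:=0$ if $W_j$ is empty. By (3), $b_j$ bounds the increase in value at a point of $W_j$ when the level is raised by one.

**Lemma 4.1** *Under (KL), there are $C$ and $j_*$ such that*
$$v(x)\le C\varepsilon_j\,\kappa(v(x))\quad\text{for all }j\ge j_*,\ x\in W_j.\tag{7}$$
*Moreover, $\sum_jb_j<\infty$.*

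*Proof* Let $x\in W_j$ and $r:=\|\lambda^j(x)\|=2v(x)/\varepsilon_j$. Then $\nabla P_j(x)=\nabla f(x)+r\nabla v(x)$. By (KL) and Proposition A.1(i),
$$\frac r{\kappa(v(x))}\le\chi(x,r\nabla v(x))\le G+1+\omega_f(1)+2G^2+\omega_g(\varepsilon_j^2)\,r .$$
If $\nabla g$ is $L$-Lipschitz, the last term is at most $2L\bar v$. If $\kappa$ is bounded, the last term is at most half the left-hand side as soon as $\omega_g(\varepsilon_j^2)\sup\kappa\le1/2$. This proves (7).

Now choose any $w_j\in W_j$ for each $j\ge j_*$ with $W_j\neq\emptyset$. Put $a_s:=2^{-s}\bar v$, and group these indices into the sets
$$J_s:=\{j:\ a_{s+1}<v(w_j)\le a_s\},\qquad s\ge0.$$
For $j\in J_s$, (7) gives $2^j\le C\kappa(a_{s+1})/a_{s+1}$. A finite sum of distinct powers of two is at most twice its largest term. Hence
$$\sum_{j\in J_s}\frac{v(w_j)^2}{\varepsilon_j}\le a_s^2\,\frac{2C\kappa(a_{s+1})}{a_{s+1}}=8Ca_{s+1}\kappa(a_{s+1})\le16C\int_{a_{s+2}}^{a_{s+1}}\kappa .$$
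Summing over $s$ gives the bound $16C\int_0^{\bar v}\kappa$. It does not depend on the choice of the $w_j$, so it also bounds $\sum_{j\ge j_*}b_j$. The finitely many remaining $b_j$ are finite. □

**Theorem 4.1** *Suppose that (KL) holds and that $T\cap\mathcal F\ne\emptyset$, as is the case when $x_{\rm in}$ is feasible. Then every limit point of the entire sequence $\{x_k\}$ is $D$-stationary. Moreover, $f(x_k)\to f^\star$ and $v(x_k)\to0$.*

*Proof* By Propositions 3.1 and 3.2 and compactness, it suffices to prove $p_k\to f^\star$. We know that $p_k\ge\bar\mu_{j_k}\to f^\star$, so only an upper bound is needed.

Put $R_J:=\sum_{i\ge J}(\varepsilon_i+b_i)$, which tends to zero by Lemma 4.1. Fix $J$ so large that
$$R_J\le1,\qquad \varepsilon_J(f^\star+1-f_{\min})\le\bar v^2 .$$
Consider any $k>k(J)$ with $j_k>J$. For $J\le j\le j_k$, let $s_j$ be the most recent iterate of level $j$ among $x_0,\dots,x_k$. In particular, $s_J=x_{k(J)}$ and $s_{j_k}=x_k$. We claim that
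$$P_{j+1}(s_{j+1})\le P_{j+1}(s_j)+\varepsilon_{j+1},\qquad J\le j<j_k.\tag{8}$$
Indeed, $s_j$ was evaluated before iteration $k$. If $j+1<j_k$, then (8) holds because level $j+1$ failed the test of Step 1 at iteration $k$. If $j+1=j_k$, it follows from (4).

We show by induction that
$$P_j(s_j)\le f^\star+\sum_{i=J}^j\varepsilon_i+\sum_{i=J}^{j-1}b_i,\qquad J\le j\le j_k.\tag{9}$$
For $j=J$, use (5) and $\bar\mu_J\le f^\star$. Suppose that (9) holds for some $j<j_k$. Then $P_j(s_j)\le f^\star+1$, so $v(s_j)\le\bar v$ by the choice of $J$. By (4), $s_j$ is feasible or belongs to $W_j$. In both cases (3) gives $P_{j+1}(s_j)\le P_j(s_j)+b_j$. Together with (8), this proves (9) for $j+1$.

Taking $j=j_k$ gives $p_k\le f^\star+R_J$ for all large $k$. Now let $J\to\infty$. □

**Corollary 4.1** *Let Assumption 2.1 of [1] hold, and take $D\supseteq D_2$. For any $x_{\rm in}\in\Omega$, every limit point of the sequence generated by Algorithm RDFL is an extended stationary point in the sense of [1].*

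*Proof* Theorem 3.1 gives $T\cap\mathcal F\ne\emptyset$, and Proposition 4.1(i) gives (KL). Apply Theorem 4.1 and Proposition 2.1. □

A sharper analysis of the algorithms of [1] could not have given this corollary.

**Proposition 4.2** *There is a problem with polynomial data, satisfying Assumption 2.1 of [1], on which DFL and EDFL with quadratic penalty have admissible runs converging to a nonstationary point.*

*Proof* Order the variables as $(z,a,b)\in\{0,1\}\times[-2,1]\times[0,1]$, and let
$$f=b^4-2a(1+b)-z,\qquad g=a+zb .$$
If $g\ge0$, then $a\ge-1$, and decreasing $a$ is a feasible descent direction for $g$. So the assumption holds.

Write $P(x;\rho):=f(x)+v(x)^2/\rho$, and denote the penalty parameters of DFL or EDFL by $\rho_k$. For $\rho<1/4$, the unique minimizer $x(\rho)$ of $P(\cdot\,;\rho)$ on the slice $z=0$ is given by
$$a=\rho(1+b),\qquad 2b^3=\rho(1+b).$$
In particular $\rho/2\le b^3\le\rho$.

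Let $\nu$ be the threshold of the Local search of EDFL. Choose $\rho_0<(1+\nu)^{-3}/4$ and $x_0=x(\rho_0)$. The last step of an iteration of either algorithm accepts any point that does not increase the penalty function. As long as the searches remain on the slice $z=0$, we may therefore take $x_{k+1}=x(\rho_k)$.

The searches do remain there. Indeed, $x_k=x(\rho)$ for some $\rho\in[\rho_k,\rho_0]$, and so
$$P(x_k+e_1;\rho_k)-P(x_k;\rho_k)\ge-1+b^2/\rho\ge-1+(4\rho)^{-1/3}>\nu .$$
Both algorithms reject this neighbor without further search.

Suppose that $\rho_k$ were eventually constant. Then $x_k$ would eventually be a fixed infeasible minimizer on its slice. All continuous searches would fail, and the trial steps would tend to zero. The violation threshold $\eta_k$ of [1] also tends to zero, so the update rule would reduce $\rho_k$, a contradiction.

Hence $\rho_k\to0$ and $x_k\to(0,0,0)$, where $f=0$. The neighbor $(1,0,0)$ is feasible and has value $-1$. □

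## 5 Complexity Results

### 5.1 An Upper Bound on the Number of Evaluations

Let $\mu_j^0$ be the value of $\mu_j$ when level $j$ is first selected, and let $B:=\sup_j\mu_j^0-f_{\min}$.

**Theorem 5.1** *Suppose that $x_{\rm in}$ is feasible or that MFCQ holds on $\Omega$. Then $B<\infty$, with $B\le f(x_{\rm in})-f_{\min}$ in the first case, and the following hold for every $J$.*

*(i) Over the whole run, the iterations of level at most $J$ use no more than*
$$E_J:=(1+B)\,|D|\,n_c\big(10\,n_c\,\varepsilon_J^{-1}+28\,\varepsilon_J^{-3}\big)$$
*evaluations. Every iterate of level $J$ has violation at most $\sqrt{B\varepsilon_J}$.*

*(ii) Let $\nabla f$ and $\nabla g$ be $L$-Lipschitz on each slice. Let $s$ be the latest iterate of level $J$ when level $J+1$ is first selected, which happens after at most $1+E_J$ evaluations. Then*
$$\chi\big(s,\nabla f(s)+\nabla g(s)\lambda^J(s)\big)\le(1+L+2G^2+2L\sqrt B)\,\varepsilon_J,$$
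$$f(s)\le f(y)+v(y)^2/\varepsilon_J+\varepsilon_J\qquad\forall\,y\in\mathcal B(s).$$
*If MFCQ holds on $\mathcal F$, then also $v(s)=O(\varepsilon_J)$.*

*Proof* If $x_{\rm in}$ is feasible, then $\mu_j^0\le f(x_{\rm in})$. If MFCQ holds on $\Omega$, take $\bar v\ge\max_\Omega v$ in (KL). Applying (3) at the first iterate of level $j$ gives $\mu^0_{j+1}\le\mu_j^0+b_j$. So $B<\infty$ by Lemma 4.1.

(i) Every iterate of level $j$ has $P_j$-value at most $f_{\min}+B$, which gives the bound on the violation. As in Lemma 3.2, level $j$ is selected at most $1+B/\varepsilon_j\le(1+B)/\varepsilon_j$ times.

Consider a call of the Continuous search at level $i$, and let $\delta$ be the decrease of $\mu_i$ during the call. The definition of $\tau$ gives $\Delta\le\tau+\delta$ and $\tau\ge\varepsilon_i$. By Lemma 3.1, the call costs at most
$$4n_c^2+12n_c\varepsilon_i^{-2}+12n_c\delta\varepsilon_i^{-3}.$$
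No call at level $i$ precedes the first selection of that level. Hence the numbers $\delta$ of all calls at level $i$ add up to at most $B$.

An iteration of level $j$ evaluates fewer than $|D|$ neighbors and makes at most $|D|$ calls, all at levels $i\le j$. The total is therefore at most
$$\sum_{j\le J}\Big[(1+B)|D|\,\varepsilon_j^{-1}\big(5n_c^2+12n_c\varepsilon_j^{-2}\big)+12n_cB\varepsilon_j^{-3}\Big]\le E_J .$$

(ii) The first inequality follows from (4), Proposition A.1(i) and $\|\lambda^J(s)\|\le2\sqrt{B/\varepsilon_J}$. When level $J+1$ is selected, we have $\mathcal B(s)\subseteq S$ and $P_J(s)=V_J\le\mu_J+\varepsilon_J$. This gives the second inequality. The last claim is (7) with constant $\kappa$, since $v(s)\le\bar v$ for large $J$. □

With Lipschitz gradients and MFCQ on $\Omega$, accuracy $\varepsilon$ in all three measures thus costs $O(\varepsilon^{-3})$ evaluations. The same exponent is obtained in [20] for the quadratic penalty method with a gradient-based inner solver, on continuous equality-constrained problems under a Polyak–Łojasiewicz condition. Smaller exponents are known for other methods on continuous problems, and we do not claim optimality.

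### 5.2 A Lower Bound for All Deterministic Methods

A *deterministic method* chooses each evaluation point as a function of the previous answers. After $N$ answers it also reports a point $\hat x_N\in\Omega$ determined by them.

For RDFL with fixed tie-breaking rules, let $\hat x_N$ be the latest iterate of the highest level $J$ for which an iterate is available, or $x_{\rm in}$ if there is none. Suppose that $x_{\rm in}$ is feasible. Then $N\le1+E_{J+1}$, and Theorem 5.1(i) gives
$$v(\hat x_N)=O(N^{-1/6})\tag{10}$$
in every dimension. Under (KL), all limit points of $\{\hat x_N\}$ are also $D$-stationary. Without (KL), these two kinds of guarantee are incompatible.

**Theorem 5.2** *Let $r\ge1$, $\gamma>2/r$, $\Omega=[0,1]^r\times[-1,1]\times\{0,1\}$ and $D=\{0,\pm e_{r+2}\}$. For every deterministic method there is an instance of (1), with $m=1$, data of class $C^2$ on each slice, and the origin feasible, for which at least one of the following holds:*

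*(i) $\limsup_NN^\gamma v(\hat x_N)=\infty$;*

*(ii) $\{\hat x_N\}$ has a limit point that is not $D$-stationary.*

*Proof* Write $x=(w,t,z)$. The instance has the form
$$f(w,t,0)=\Phi(w,t),\quad g(w,t,0)=-1,\qquad f(w,t,1)=-1,\quad g(w,t,1)=H(w).$$

*Scales.* Fix $\gamma'\in(2/r,\gamma)$ and put $\delta_0:=1$. Choose integers $1\le N_0<N_1<\cdots$ inductively so that, with
$$M_s:=\lceil(N_s+2)^{1/r}\rceil,\qquad\delta_{s+1}:=\frac{\delta_s}{2M_s},\qquad\eta_s:=N_s^{-\gamma'},$$
we have $\eta_s\delta_{s+1}^{-2}\le2^{-s}$. This is possible because $\gamma'>2/r$.

*Construction.* Let $(w_N,t_N,z_N)$, $N\ge1$, be the queries. Put $\pi_N(t):=\prod_{i\le N}(t-t_i)^2$, with $\pi_0:=1$. We build the following series term by term during the run:
$$\phi(t)=t^2+\sum_{N\ge1}c_N(t-t_N)\pi_{N-1}(t),$$
$$\Phi(w,t)=\phi(t)+\sum_{s\ge0}c'_s\,\pi_{N_s}(t)\psi_s(w),\qquad H(w)=\eta_0-\sum_{s\ge0}(\eta_s-\eta_{s+1})\beta_s(w).$$

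When query $N$ arrives, choose $c_N$ so that its term has $C^2$ norm at most $2^{-N-1}$ and the partial sum of $\phi$ has nonzero derivative at $t_N$. If $t_N$ is new, the second requirement excludes only one value of $c_N$. If $t_N$ has occurred before, it holds automatically. Then answer the query using the terms fixed so far.

Start with the cube $Q_0:=[0,1]^r$. After answer $N_s$, divide the cube $Q_s$, of side $\delta_s$, into $M_s^r\ge N_s+2$ equal closed cubes. One of them, $Q'_s$, contains in its interior none of $w_1,\dots,w_{N_s}$, nor the $w$-part $\hat w_s$ of $\hat x_{N_s}$. Then make the following choices.

- $Q_{s+1}$ is the closed cube concentric with $Q'_s$ and with half its side, namely $\delta_{s+1}$.
- $\beta_s$ is a rescaled copy of a fixed smooth bump function. It takes values in $[0,1]$, equals 1 on $Q_{s+1}$, and is supported in the interior of $Q'_s$.
- $\psi_s(w)$ is the sum, over the $r$ coordinates, of the cubed distance from that coordinate of $w$ to the corresponding interval of $Q_{s+1}$. This function is convex, nonnegative and $C^2$, and it vanishes exactly on $Q_{s+1}$.
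- $c'_s>0$ is so small that its term has $C^2$ norm at most $2^{-s}$.

Since $\|\beta_s\|_{C^2}=O(\delta_{s+1}^{-2})$, all three series converge in $C^2$. Every term fixed after a query has been answered vanishes at that query, together with its gradient. Hence all answers agree with the final instance, and $\phi'(t_N)\ne0$ for all $N$.

*Properties of $H$ and $\phi$.* Let $w^\star$ be the common point of the cubes $Q_s$. Then $H(w^\star)=0$. All $\beta_i$ with $i\ge s$ vanish at $\hat w_s$, so
$$H(\hat w_s)\ge\eta_s.\tag{11}$$
Furthermore, $\Phi\ge\phi\ge-1/2$, $\phi''>0$ and $\phi'(-1)<0<\phi'(1)$. Thus $\phi$ has exactly one stationary point $t^\star$ on $[-1,1]$, and $\phi'(t^\star)=0$. This point differs from every $t_N$, so $\pi_N(t^\star)>0$ for all $N$.

*No point with $z=0$ is $D$-stationary.* Let $(w,t,0)$ be an FJ point. The constraint is inactive, so $(w,t)$ is stationary for $\Phi$ on its box. By convexity of the $\psi_s$, which all vanish at $w^\star$,
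$$0\le\nabla_w\Phi(w,t)^T(w^\star-w)\le-\sum_sc'_s\pi_{N_s}(t)\psi_s(w).$$
Hence $\pi_{N_s}(t)\psi_s(w)=0$ for all $s$. All zeros of $\pi_{N_s}$ are multiple, so also $\pi'_{N_s}(t)\psi_s(w)=0$. It follows that $\partial_t\Phi(w,t)=\phi'(t)$, and therefore $t=t^\star$. Then $\psi_s(w)=0$ for all $s$, that is, $w=w^\star$. But the neighbor $(w^\star,t^\star,1)$ is feasible and has value $-1<\Phi(w^\star,t^\star)$.

*Conclusion.* If $\hat x_{N_s}$ lies on the slice $z=1$ for infinitely many $s$, then (11) and $\gamma'<\gamma$ give (i). Otherwise $\{\hat x_N\}$ has a limit point with $z=0$, which gives (ii). □

Take $r\ge13$ and $\gamma=1/6$, and start RDFL at the origin. By (10), alternative (ii) must hold. So the subsequence in Theorem 3.1 cannot be replaced by the entire sequence, and (KL) cannot be deleted from Theorem 4.1, even for $C^2$ data.

## 6 Conclusions

A sequential penalty method that may return to earlier penalty parameters needs no assumption on the feasibility of discrete neighbors. With $C^1$ data and a feasible start, coordinate searches suffice to reach extended Fritz John stationary points along a subsequence. Under (KL), every limit point has this property. Without (KL), no deterministic method can guarantee it together with a power rate of feasibility whose exponent is independent of the dimension.

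The analysis uses differentiability in the continuous variables, so it does not cover the nonsmooth problems of [3]. We have not tested the method numerically, and we have not shown that its iterates converge to a single point.

## Appendix: Technical Result

The following result adapts the limiting argument of [2] by normalizing the multipliers, as in [16].

**Proposition A.1**

*(i) For all $x\in\Omega$ and $j\ge0$,*
$$\chi(x,\nabla P_j(x))\le\sigma_j(x)^++\omega_f(\varepsilon_j^2)+2G^2\varepsilon_j+\omega_g(\varepsilon_j^2)\,\|\lambda^j(x)\| .$$

*(ii) Let $w_k\to\bar x$ in $\Omega$, $i_k\to\infty$ and $\sigma_{i_k}(w_k)^+\to0$. If $\bar x$ is feasible, it is an FJ point. Otherwise $\chi(\bar x,\nabla v(\bar x))=0$.*

*Proof* (i) Let $d\in D_c(x)$. By the mean value theorem, $-\nabla P_j(y)^Td\le\sigma_j(x)$ for some $y$ in the slice of $x$ with $\|y-x\|\le\varepsilon_j^2$. Moreover,
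$$\nabla P_j(y)-\nabla P_j(x)=\big(\nabla f(y)-\nabla f(x)\big)+\nabla g(y)\big(\lambda^j(y)-\lambda^j(x)\big)+\big(\nabla g(y)-\nabla g(x)\big)\lambda^j(x),$$
and $\|\lambda^j(y)-\lambda^j(x)\|\le2G\varepsilon_j$. Bounding the three terms and maximizing over $d$ proves (i).

(ii) Put $\Lambda_k:=\lambda^{i_k}(w_k)$. Along a subsequence, $(1,\Lambda_k)/(1+\|\Lambda_k\|)$ converges to a nonzero vector $(\lambda_0,\lambda)\ge0$. Divide the inequality in (i) by $1+\|\Lambda_k\|$. The right-hand side then tends to zero, so lower semicontinuity gives
$$\chi\big(\bar x,\lambda_0\nabla f(\bar x)+\nabla g(\bar x)\lambda\big)=0 .$$
If $\lambda_i>0$ for some $i\ge1$, then $g_i(w_k)>0$ for all large $k$ in the subsequence. This settles the feasible case. If $\bar x$ is infeasible, then $\|\Lambda_k\|\to\infty$. Hence $\lambda_0=0$ and $\lambda=g^+(\bar x)/v(\bar x)$, so that $\nabla g(\bar x)\lambda=\nabla v(\bar x)$. □
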